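# A BRACKETING SCHEME FOR UNIVARIATE MINIMIZATION WITH SHARP SUPERLINEAR RATES AT FLAT MINIMIZERS OF HARDY TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hager's Cubic Algorithm converges quadratically at a minimizer where $f$ is $C^4$ and $f''>0$. We give a bracketing scheme that retains this rate and remains superlinear without either hypothesis, provided $f$ is differentiable and of Hardy type. This means that the left germ of $|f'|$ lies in a Hardy field and, unless it is zero, decays no faster than the reciprocal of an iterated exponential. In exact arithmetic, the error after $k$ evaluations is then $O(k^{-Ak})$ for every $A$. If $f$ is also definable in $\mathbb R_{\rm an,exp}$, the error is $O(\exp(-k^{2-\epsilon}))$ for every $\epsilon>0$. On these classes, no deterministic method based on $f$ and $f'$ can replace $A$ by a sequence tending to infinity, or the exponent 2 by a larger number.

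## 1. INTRODUCTION

This paper presents a method, called the Logarithmic Algorithm, for minimizing a differentiable function $f$ of one variable. Its starting point is the Cubic Algorithm of Hager [1]. By Theorem 2 of [1], that algorithm converges quadratically to its limit $\alpha$ if $f$ has four continuous derivatives near $\alpha$ and $f''(\alpha)>0$. When $f''(\alpha)=0$, Hager observes that the cubic iteration is typically only linear. To bisection and cubic interpolation we add a third device, which extrapolates the logarithm of the distance to $\alpha$ as a polynomial in an iterated logarithm of $1/|f'|$.

For every differentiable $f$, the new algorithm converges from any starting bracket to a stationary point $\alpha$. Let $e_k$ be the distance from $\alpha$ to the better endpoint after $k$ evaluations of the pair $(f,f')$. Theorem 2 gives the following bounds for large $k$.

- **(a)** Under Hager's hypotheses, $e_k\le\exp(-c2^k)$ for some $c>0$.
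- **(b)** If $|f'(\alpha-t)|=ct^{\kappa}(1+O(t^\beta))$ as $t\downarrow0$, with $c,\kappa,\beta>0$, then $e_k\le\exp(-\rho^k)$ for some $\rho>1$.
- **(c)** If $f$ is of Hardy type at $\alpha$, then $e_k\le k^{-Ak}$ for every fixed $A$.
- **(d)** If $f$ is definable in $\mathbb R_{\rm an,exp}$, then $e_k\le\exp(-k^{2-\epsilon})$ for every fixed $\epsilon>0$.

The algorithm is not told which case holds. Hardy type, defined in Section 5, is a condition of nonoscillation together with an iterated exponential bound on flatness. It holds for functions definable in any exponentially bounded o-minimal structure. Case (d) includes every differentiable function built from arithmetic operations, $\exp$, $\log$, real powers, maxima and restricted analytic functions. Examples are $\exp(-1/x^2)$, $\exp(-\exp(1/|x|))$ and $|x|/\log(1/|x|)$ near zero. The two sides of $\alpha$ may follow unrelated formulas, and convexity is not needed.

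Section 6 shows that (c) and the exponent 2 in (d) are best possible for deterministic methods, even among convex $C^\infty$ functions. The main contributions are (c), (d) and these lower bounds. All rates are asymptotic, depend on $f$ through their constants, and assume exact arithmetic.

We close this section with a review of earlier work. For smooth functions with $f''(\alpha)>0$, interpolation at more points gives local orders approaching $1+\sqrt2$; see Tamir [2], Barzilai and Ben-Tal [3] and Cassel [4]. We do not improve these orders. Fast enclosures of simple zeros are given by Alefeld and Potra [5] and by Oliveira and Takahashi [6], from whom we take the idea of shifting an estimate toward the midpoint. Superlinear methods for zeros of unknown finite multiplicity are classical [7, 8], and (b) is in their spirit.

Once infinite multiplicity is allowed, Sikorski and Trojan [9] show that bisection is asymptotically nearly optimal for zeros of $C^\infty$ functions. The guarantees of Orseau and Hutter [10] for general convex functions are also linear. Results (c) and (d) show that flatness alone does not force linear convergence, and we know of no published bounds of their form. Repeated logarithms are used by van der Hoeven [11] to extrapolate sequences. Our lower bounds follow the method of successive perturbations in [9] and in Brent, Winograd and Wolfe [12]. The proof of (d) uses a continuation theorem of Kaiser and Speissegger [13].

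## 2. THE BRACKETING STRATEGY

As in [1], the endpoints of $[a,b]$ may come in either order. We call the interval a *bracket* if $a\ne b$ and
$$f'(a)(b-a)\le0\quad\text{and}\quad f(b)\ge f(a).\tag{1}$$
Let $f$ be differentiable on a starting bracket $[a_0,b_0]$, scaled to have width at most 1. The width, left endpoint and *depth* of the current bracket are
$$w=|b-a|,\qquad l=\min\{a,b\},\qquad L=\log(1/w).$$
An *evaluation* computes $f$ and $f'$ at one point. A subscript $k$ on $a,b,w$ or $L$ refers to the state after $k$ evaluations, not counting those at $a_0$ and $b_0$. The $j$-fold iterates of $\log$ and $\exp$ are written $\log_j$ and $\exp_j$.

*Subroutine* update$(c)$. If $c$ is not interior to $[a,b]$, do nothing. Otherwise evaluate at $c$ and replace the pair $(a,b)$ by

- (R$_1$) $(a,c)$ if $f(c)\ge f(a)$;
- (R$_2$) $(c,a)$ if $f(c)<f(a)$ and $f'(c)(a-c)\le0$;
- (R$_3$) $(c,b)$ if $f(c)<f(a)$ and $f'(c)(a-c)>0$.

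These are Hager's rules, except for the treatment of ties. Each preserves (1).

**Lemma 1**

Suppose that the brackets shrink to a point $\alpha$. Then one of the following holds:

- (A) $a_k=\alpha$ for all large $k$;
- (B) $f(\alpha)<f(a_k)\le f(b_k)$ for all $k$, so that $\alpha$ is interior to every bracket.

In both cases $f'(\alpha)=0$, and $f''(\alpha)\ge0$ if this derivative exists.

*Proof.* The point $a$ moves only when $f(a)$ strictly decreases. If it moves finitely often, (A) holds. Otherwise (B) holds, since $f(a_k)\to f(\alpha)$.

In case (B), points with larger function values approach $\alpha$ from both sides, so $f'(\alpha)=0$. In case (A), the derivative at $\alpha$ in the direction of $b_k$ is nonpositive by (1), and it is nonnegative because $f(b_k)\ge f(\alpha)$. In both cases $b_k\neq\alpha$ for large $k$, and the last assertion follows from
$$0\le f(b_k)-f(\alpha)=\left(\tfrac12f''(\alpha)+o(1)\right)(b_k-\alpha)^2.\qquad\square$$

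## 3. CUBIC AND LOGARITHMIC APPROXIMATIONS

In the lemmas of this section, the brackets shrink to $\alpha$ and (B) holds. We first modify the cubic iteration so that both endpoints move.

*Cubic step.* Let $p$ be the cubic that matches $f$ and $f'$ at $a$ and $b$. If $p'$ has exactly one zero $\gamma$ interior to the bracket, let $\hat d$ be the distance from $\gamma$ to the nearer endpoint, and let $c$ be the point of
$$[\gamma-Lw^2\hat d,\ \gamma+Lw^2\hat d]\tag{2}$$
closest to $(a+b)/2$. Otherwise let $c=(a+b)/2$. Call update$(c)$.

**Lemma 2**

Suppose that $f$ is $C^4$ near $\alpha$ and $f''(\alpha)>0$. Let $d$ be the distance from $\alpha$ to the nearer endpoint. If $w$ is small enough, the values of $w$ and $d$ after a cubic step satisfy
$$w^+\le2d\quad\text{and}\quad d^+\le4Lw^2d.\tag{3}$$

*Proof.* The function $f'-p'$ vanishes at $a$, at $b$ and, by Rolle's theorem, at a point between them. Its third derivative is $f^{(4)}$. Hence $p''=f''+O(w^2)$ on the bracket, and
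$$|p'(\alpha)|=|p'(\alpha)-f'(\alpha)|=O(w^2d).$$
Thus $p''$ has a positive lower bound. Since $p'$ has opposite signs at the endpoints, $\gamma$ exists and $|\gamma-\alpha|=O(w^2d)$.

For small $w$ it follows that $d/2\le\hat d\le2d$ and, since $L$ is large, that (2) contains $\alpha$. Therefore $c$ lies between $\alpha$ and the midpoint, and $|c-\alpha|\le4Lw^2d\le d$. The new bracket has $\alpha$ in its interior, so its endpoints are $c$ and the old endpoint nearer to $\alpha$. This gives (3). $\square$

At a flat minimizer we use a different approximation. If a point $y$ lies many bracket widths to the left of $l$, then $l-y$ approximates $\alpha-y$ with high relative accuracy. Several such points show how $\log(\alpha-y)$ depends on the observed value $f'(y)$. We extrapolate this dependence to a new point close to the bracket.

*Subroutine* extrapolate$(n,G)$. Let $L$ be the depth on entry, and put $\tau_i=\exp(-L-iG)$.

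- (E$_1$) For $i=-n-1,\dots,-1$, evaluate at $y_i=l-\tau_i$. Let $j$ be the least positive integer with $\log_j(1/|f'(y_{-1})|)\le L^2$. Here and in (E$_2$), put $v_i=\log_j(1/|f'(y_i)|)$.
- (E$_2$) For $i=0,\dots,n-1$, do the following with the current value of $l$. Evaluate at $y_i=l-\tau_i$. Let $Q$ be the polynomial of degree less than $n$ with
$$Q(v_m)=-\log(l-y_m),\qquad m=i-n-1,\dots,i-2,$$
and set $\gamma=y_i+\exp(-Q(v_i))$. Call update$(\gamma-\tau_{i+1}/2)$ and update$(\gamma+\tau_{i+1}/2)$. If now $w>\tau_{i+1}$, stop and report failure.

The call also fails if some $y_i$ would lie outside $[a_0,b_0]$ or some quantity is undefined. Otherwise it *succeeds*. A call uses at most $4n+1$ evaluations, and a successful call increases the depth by at least $nG$.

To state a condition for success, define
$$g(s)=|f'(\alpha-e^{-s})|\quad\text{and}\quad\lambda_j(s)=\log_j(1/g(s)).$$

**Lemma 3**

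Consider a call with $n\ge2$, $G\ge5n$, $4nG\le L$ and $\alpha-e^{-L/2}\in[a_0,b_0]$. Suppose that (E$_1$) selects $j$ and that $\lambda=\lambda_j$ is defined on $I=[L-2nG,L+2nG]$. The call succeeds if there are a number $\mu>0$ and a polynomial $P$ of degree less than $n$ such that
$$\mu\le\frac{\lambda(s)-\lambda(s')}{s-s'}\le2\mu\qquad(s,s'\in I,\ |s-s'|\ge1),\tag{4}$$
$$|P(\lambda(s))-s|\le e^{-2G}\qquad(s\in I).\tag{5}$$

*Proof.* Suppose that the call has reached index $i\ge0$. For $m\le i$, put $s_m=-\log(\alpha-y_m)$. When $y_m$ is chosen we have $0\le\alpha-l\le w\le\tau_m$. Hence $\tau_m\le\alpha-y_m\le2\tau_m$, and
$$L+mG-1\le s_m\le L+mG.$$
In particular, $s_m\in I$, $y_m\in[a_0,b_0]$ and $v_m=\lambda(s_m)$. Since $G\ge10$, (4) gives
$$0.9\,\mu G|m-m'|\le|v_m-v_{m'}|\le2.2\,\mu G|m-m'|.$$
The nodes are therefore distinct, and their Lagrange basis polynomials $\phi_m$ satisfy
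$$\sum_m|\phi_m(v_i)|\le3^{n-1}\sum_{q=0}^{n-1}\frac{(n+1)!}{q!\,(n-1-q)!}=6^{n-1}n(n+1)\le e^{3n}.$$

The left endpoint never decreases, so $l-y_m\ge\tau_m$. For $m\le i-2$ it follows that
$$0\le Q(v_m)-s_m=\log\left(1+\frac{\alpha-l}{l-y_m}\right)\le\frac{\tau_i}{\tau_m}\le e^{-2G}.$$
By (5), $|Q-P|\le2e^{-2G}$ at the nodes. Lagrange's formula for $Q-P$ and another use of (5) give
$$|Q(v_i)-s_i|\le(2e^{3n}+1)e^{-2G}\le3e^{-2n}e^{-G}\le e^{-G}/16.$$
Consequently,
$$|\gamma-\alpha|=(\alpha-y_i)\,\bigl|e^{s_i-Q(v_i)}-1\bigr|\le\tau_{i+1}/4.$$
The two trial points thus lie on opposite sides of $\alpha$. After the updates, the bracket contains $\alpha$ and has neither point in its interior. Hence $w\le\tau_{i+1}$. $\square$

## 4. THE HYBRID METHOD

The algorithm tries the fastest approximation first and moves to the next one only after a failure. It keeps a counter $r$, initially 8.

**Logarithmic Algorithm**

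*Step 1.* Call update$((a+b)/2)$.

*Step 2.* Put $w_*=w$ and perform two cubic steps. If now $w\le w_*^2$, repeat Step 2. Otherwise go to Step 3.

*Step 3.* Call extrapolate$(2,L/r)$. If the call succeeds, go to Step 1. Otherwise increase $r$ by one if $r<\log L$, and go to Step 4.

*Step 4.* Put $L_*=L$ and $G_n=5n+\sqrt n\,\log L_*$. For $n=8,16,32,\dots$, call extrapolate$(n,G_n)$, continuing as long as $nG_n\le L_*$ and none of these calls has failed. Then go to Step 1.

A *cycle* runs from one visit to Step 1 until the next. Step 3 is meant for power laws. In Step 4 the gain in depth per evaluation is proportional to $G_n$, and doubling $n$ finds how large a gain the function permits. Given a tolerance, one stops when $w$ falls below it. In the analysis we let the algorithm run indefinitely.

## 5. CONVERGENCE

Each cycle at least halves $w$, and an unending Step 2 repeatedly squares a bound for $w$ that is at most $1/2$. Hence the brackets shrink to a point $\alpha$. Let $K(\Lambda)$ be the least $k$ with $L_k\ge\Lambda$. For a visit to Step 4 that includes a successful call, let $N$ be the largest successful value of $n$.

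**Lemma 4**

We always have $K(\Lambda)=O(\Lambda)$. Let $\Gamma$ be positive and nondecreasing on $[2,\infty)$, and suppose that every visit to Step 4 with $L_*$ sufficiently large includes a successful call and has $G_N\ge\Gamma(L_*)$. Then
$$K(\Lambda)\le26\int_4^{2\Lambda}\frac{du}{\Gamma(u/2)}+O\bigl((\log\Lambda)^2\bigr).\tag{6}$$

*Proof.* A pass through Step 2 that leads to a repetition at least doubles $L$. Such passes contribute $O(\log\Lambda)$ evaluations, and we omit them from the cost of a cycle. Steps 1–3 then cost at most 12 evaluations.

A success in Step 3 multiplies $L$ by at least $1+2/r$, where $r\le\max\{8,1+\log L\}$. Cycles ending in this way contribute $O((\log\Lambda)^2)$ evaluations.

Apart from at most 12 evaluations in an unfinished cycle, there remain the cycles that enter Step 4 with $L_*<\Lambda$. Those with no successful call cost at most 45 each. By Step 1 there are $O(\Lambda)$ of them, and under the hypothesis on $\Gamma$ there are finitely many.

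Each of the other cycles costs at most $12+20N\le26N$. During it, the depth crosses the interval
$$J=[L_*,L_*+NG_N]\subset[L_*,2L_*].$$
These intervals do not overlap, and $G_N\ge1$. This proves $K(\Lambda)=O(\Lambda)$. If $G_N\ge\Gamma(L_*)$, then $N\le\int_J du/\Gamma(u/2)$, and summation gives (6). $\square$

**Theorem 1**

If $f$ is differentiable on the starting bracket, there is $c>0$ such that $w_k\le e^{-ck}$ for large $k$. The limit satisfies $f'(\alpha)=0$, and $f''(\alpha)\ge0$ if this derivative exists.

*Proof.* Combine Lemmas 1 and 4. $\square$

A *Hardy field* is a field of germs at $+\infty$ of real functions that is closed under differentiation. We use the following standard facts [14]. Each of its germs has a limit in $[-\infty,\infty]$ and is eventually positive, negative or zero. Every Hardy field extends to one that contains the constants and the identity and is closed under $\exp$ and under $\log$ of positive germs. We make this extension tacitly.

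If $\mathcal H$ is a Hardy field and $\varphi\in\mathcal H$ tends to $+\infty$, then $\mathcal H\circ\varphi^{-1}$ is also a Hardy field, because
$$(h\circ\varphi^{-1})'=(h'/\varphi')\circ\varphi^{-1}.\tag{7}$$

We say that $f$ is *of Hardy type at $\alpha$* if the germ of $g(s)=|f'(\alpha-e^{-s})|$ lies in a Hardy field, and either this germ is zero or $g(s)\ge1/\exp_m(s)$ for some $m$ and all large $s$. By (7), the germ $|f'(\alpha-1/x)|$ could be used instead. If $\alpha$ is the left end of the starting bracket, then (A) holds and no condition is needed.

The germs definable in an o-minimal expansion of the real field form a Hardy field. Definable functions are therefore of Hardy type if the structure is exponentially bounded. This applies to $\mathbb R_{\rm an,exp}$, the real field with restricted analytic functions and $\exp$ [15], and to the Pfaffian closure of any polynomially bounded o-minimal structure [16]. Germs definable in $\mathbb R_{\rm an,exp}$ are called *log-exp-analytic*.

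**Lemma 5**

Suppose that $\lambda$ lies in a Hardy field, $\lambda(s)\to\infty$ and $\lambda(s)=O(s^2)$. Then $\lambda'(s)\ge s^{-2}$ for large $s$, and for every $i\ge1$,
$$\lambda^{(i)}(s)=O\bigl(s^{1-i}\lambda'(s)\bigr).\tag{8}$$

*Proof.* If the first assertion failed, then $\lambda'<s^{-2}$ eventually, and $\lambda$ would be bounded above.

Put $\theta_i=s^{i-1}\lambda^{(i)}/\lambda'$. The germ $\theta_2=s(\log\lambda')'$ has a limit. The limit $+\infty$ contradicts $\lambda=O(s^2)$, and the limit $-\infty$ contradicts $\lambda'\ge s^{-2}$. So $\theta_2$ is bounded.

If $h$ is a bounded germ in the field, then $sh'$ has a limit. This limit is zero, since otherwise $|h|$ would grow at least logarithmically. The identity $\theta_{i+1}=s\theta_i'+(\theta_2-i+1)\theta_i$ now shows by induction that every $\theta_i$ is bounded. $\square$

Since the depth never decreases, each call in Step 4 satisfies
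$$5n\le G\le5n+\sqrt n\,\log L,\tag{9}$$
where $L$ is the depth on entry to that call.

**Lemma 6**

Suppose that (B) holds and $f$ is of Hardy type at $\alpha$. For each fixed $n\ge8$, every call satisfying (9) succeeds when $L$ is large enough.

*Proof.* By (B), $f$ is not constant on any interval $[\alpha-t,\alpha]$, so the germ $g$ is nonzero. It has a limit, which is zero by the mean value theorem and $f'(\alpha)=0$. Thus every $\lambda_j$ lies in a Hardy field and tends to infinity.

We first examine the choice of $j$. It tests whether $\lambda_j(s)\le L^2$ at a point $s\in[L/2,L]$. For some $m\geq1$ we have $\lambda_m(s)\le s$ eventually, so $j\le m$ when $L$ is large. An index for which $\lambda_j(s)>4s^2$ eventually cannot be selected when $L$ is large. It therefore suffices to verify (4) and (5) for finitely many germs $\lambda=\lambda_j$, each of which satisfies the hypotheses of Lemma 5.

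For $|z|\le1/2$, put
$$\psi(z)=\frac{\lambda(L+Lz)-\lambda(L)}{L\lambda'(L)}.$$
By (8), $\log\psi'(z)=O(|z|)$ and the first $n$ derivatives of $\psi$ are bounded, uniformly for large $L$. Hence the $n$th derivative of $\psi^{-1}$ is uniformly bounded. The Taylor polynomial $T$ of $\psi^{-1}$ at zero of degree $n-1$ therefore satisfies $T(\psi(z))-z=O(|z|^n)$.

The points $s=L+Lz$ of $I$ have $z=O(\log L/L)$. So $\lambda'=(1+o(1))\lambda'(L)$ on $I$, which gives (4). Moreover, the polynomial
$$P(v)=L+L\,T\left(\frac{v-\lambda(L)}{L\lambda'(L)}\right)$$
satisfies $|P(\lambda(s))-s|=O(L^{1-n}(\log L)^n)$ on $I$. By (9), $e^{-2G}\ge e^{-10n}L^{-2\sqrt n}$. Since $n-1>2\sqrt n$, (5) holds for large $L$, and Lemma 3 applies. $\square$

For log-exp-analytic germs, $n$ may grow almost as fast as $\sqrt L$.

**Lemma 7**

Suppose that (B) holds and $g$ is log-exp-analytic. Let $0<\epsilon<1/4$. When $L$ is large enough, every call satisfying (9) with $8\le n\le L^{1/2-2\epsilon}$ succeeds.

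*Proof.* By Lemma 6 we may assume that $n$ is so large that $\epsilon n/2\ge2+2\sqrt n$. As in that lemma, it suffices to verify (4) and (5) for one germ $\lambda$ with $\lambda\to\infty$ and $\lambda=O(s^2)$. This germ is now log-exp-analytic. By (9),
$$2nG\le L^{1-3\epsilon}\quad\text{for large }L.\tag{10}$$

Apply Lemma 8 of the Appendix to $h(x)=\lambda(s)/s^3$, where $x=\exp(s^\epsilon)$. With the resulting $H$, put $\tilde\lambda(s)=s^3H(\exp(s^\epsilon))$. Then
$$|\lambda(s)-\tilde\lambda(s)|\le e^{-s}\quad\text{for large }s,\tag{11}$$
and Lemma 5 applies to $\tilde\lambda$. On the complex disc $|s-L|\le L^{1-\epsilon}$ we have $|s^\epsilon-L^\epsilon|\le1$, so $\exp(s^\epsilon)$ lies in the half-plane where $H$ is bounded. Thus $\tilde\lambda$ is holomorphic and $O(L^3)$ on this disc.

Let $R=L^{1-2\epsilon}$. For complex $|z|\le R$, consider the series
$$\tilde\lambda'(L+z)-\tilde\lambda'(L)=\sum_{i\ge2}\frac{\tilde\lambda^{(i)}(L)}{(i-1)!}\,z^{i-1}.$$
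By (8), each term with $i\le\lceil6/\epsilon\rceil$ is $o(\tilde\lambda'(L))$. By Cauchy's estimate, the $i$th term is at most $CiL^{3-\epsilon(i-1)}$ in modulus, so the remaining terms sum to $O(L^{-3})$. This is also $o(\tilde\lambda'(L))$, since $\tilde\lambda'(L)\ge L^{-2}$. Hence the function
$$\psi(z)=\frac{\tilde\lambda(L+z)-\tilde\lambda(L)}{\tilde\lambda'(L)}$$
satisfies $|\psi'-1|\le1/10$ on $|z|\le R$ for large $L$. Together with (10) and (11), this proves (4).

By Rouché's theorem, $\psi$ has a holomorphic inverse on $|\zeta|\le R/2$, bounded by $R$ and real on the real axis. Its $i$th Taylor coefficient at zero is at most $R(2/R)^i$ in modulus. Let $T$ be its Taylor polynomial of degree $n-1$. For large $L$ and $|\zeta|\le2RL^{-\epsilon}$, summing geometric series gives
$$|T(\zeta)-\psi^{-1}(\zeta)|\le2R(4L^{-\epsilon})^n\quad\text{and}\quad|T'(\zeta)|\le8.$$

Put $P(v)=L+T\bigl((v-\tilde\lambda(L))/\tilde\lambda'(L)\bigr)$. For $s\in I$, the argument of $T$ in $P(\lambda(s))$ differs from $\psi(s-L)$ by at most $L^2e^{-L/2}$. By (10), both numbers have modulus at most $2RL^{-\epsilon}$. Therefore
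$$|P(\lambda(s))-s|\le2L(4L^{-\epsilon})^n+8L^2e^{-L/2}.$$
Multiply the right side by $e^{2G}$. Once $4e^{10}\le L^{\epsilon/2}$, (9) shows that the first term becomes at most $2L^{1+2\sqrt n-\epsilon n/2}\le2/L$. By (10), the second tends to zero uniformly in $n$. This proves (5). $\square$

We can now prove the main result.

**Theorem 2**

Let $f$ be differentiable on the starting bracket, and let $\alpha$ be the limit of the Logarithmic Algorithm. Either $a_k=\alpha$ for all large $k$, or the following bounds hold for all sufficiently large $k$. In either case they hold with $|a_k-\alpha|$ in place of $w_k$.

- **(a)** If $f$ is $C^4$ near $\alpha$ and $f''(\alpha)>0$, then $w_k\le\exp(-c2^k)$ for some $c>0$.
- **(b)** If $|f'(\alpha-t)|=ct^\kappa(1+O(t^\beta))$ as $t\downarrow0$, where $c,\kappa,\beta>0$, then $w_k\le\exp(-\rho^k)$ for some $\rho>1$.
- **(c)** If $f$ is of Hardy type at $\alpha$ and $A>0$ is fixed, then $w_k\le k^{-Ak}$.
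- **(d)** If $g$ is log-exp-analytic and $\epsilon>0$ is fixed, then $w_k\le\exp(-k^{2-\epsilon})$. This applies whenever $f$ is definable in $\mathbb R_{\rm an,exp}$.

*Proof.* By Lemma 1 we may assume (B).

(a) By (3), two cubic steps reduce a small width $w$ to at most $8Lw^3\le w^2$. So Step 2 is eventually repeated forever. Let $d_k$ be the distance from $\alpha$ to the nearer endpoint, and put $D_k=\log(1/d_k)$. Since $w^2\log(1/w)$ is increasing for small $w$, (3) gives
$$d_{k+1}\le16D_{k-1}d_{k-1}^2d_k.$$
The sums $S_k=D_k+D_{k-1}$ therefore satisfy $S_{k+1}\ge2S_k-\log(16S_k)$ for large $k$. They grow at least geometrically, so $\sum_k\log(16S_k)/S_k$ converges. It follows that $2^{-k}S_k$ is bounded away from zero. Finally, $L_{k+1}\ge D_k-\log2\ge S_k/2-\log2$.

(b) Here $\lambda_1(s)=\kappa s-\log c+O(e^{-\beta s})$. Consider Step 3 with $L$ large. The selected index is $j=1$. Since $8\le r\le1+\log L$, we have $G=L/r\ge10$ and $8G\le L$. Condition (4) holds with $\mu=3\kappa/4$. For $P(v)=(v+\log c)/\kappa$, the left side of (5) is $O(e^{-\beta L/2})$. By Lemma 3, the call succeeds if $r\ge5/\beta$.

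For large $L$, a failure with $r<5/\beta$ increases $r$. Hence there are only finitely many failures, and $r$ is eventually constant. The count in Lemma 4 now gives $K(\Lambda)=O(\log\Lambda)$, which proves (b).

(c) Let $\nu\ge8$ be a power of two. By Lemma 6, when $L_*$ is large the calls with $n=8,16,\dots,\nu$ are all made and all succeed. So (6) applies with $\Gamma(L)=\sqrt\nu\,\log L$, and
$$K(\Lambda)\le\left(\frac{52}{\sqrt\nu}+o(1)\right)\frac{\Lambda}{\log\Lambda}.$$
Since $\nu$ is arbitrary, $K(\Lambda)=o(\Lambda/\log\Lambda)$. Hence $K(Ak\log k)\le k$ for large $k$.

(d) Let $0<\delta<1/4$. By Lemma 7, when $L_*$ is large all calls with $n\le L_*^{1/2-2\delta}$ are made and succeed. Thus $G_N\ge5N\ge L_*^{1/2-2\delta}$, and (6) gives $K(\Lambda)=O(\Lambda^{1/2+2\delta})$. Choose $\delta$ with $2/(1+4\delta)>2-\epsilon$. $\square$

## 6. LOWER BOUNDS

A *deterministic method* chooses points $x_1,x_2,\dots$ in $[-1/4,1/4]$ and, after $k$ evaluations, reports an estimate $\xi_k$. Both $x_{k+1}$ and $\xi_k$ may be arbitrary functions of the values $f(x_i)$ and $f'(x_i)$ for $i\le k$.

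**Theorem 3**

Fix a deterministic method. In each of the following cases there is a convex $C^\infty$ function $f$ on $[-1/4,1/4]$, with a unique minimizer $\alpha$ in the interior, that has the stated properties.

- **(i)** Given a sequence $A_k\to\infty$, $f$ is of Hardy type at $\alpha$ and $|\xi_k-\alpha|\ge k^{-A_kk}$ for all large $k$.
- **(ii)** $f$ is definable in $\mathbb R_{\rm an,exp}$, and $|\xi_k-\alpha|\ge\exp(-Ck^2\log k)$ for some $C$ and all large $k$.

*Proof.* Call a triple $(\alpha,F_+,F_-)$ *admissible* if $|\alpha|\le1/20$ and the functions $F_\pm$ are smooth on $[1,\infty)$, with each derivative bounded and
$$|F_\pm-1|,\ |F_\pm'|,\ |F_\pm''|\le1/10.$$
Define $X$ on $[-1/e,1/e]$ by $X(0)=\alpha$ and
$$X(\pm e^{-\sigma})=\alpha\pm e^{-\sigma}F_\pm(\sigma),\qquad\sigma\ge1.$$
Away from zero, $X'=F_\pm-F_\pm'\in[0.8,1.2]$. So $X$ is increasing, and its range contains $[-1/4,1/4]$. Define $f$ by $f(\alpha)=0$ and $f(X(u))=\exp(-1/|u|)$. Then $f'(x)$ has the sign of $x-\alpha$, and
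$$|f'(X(\pm e^{-\sigma}))|=\frac{\exp(2\sigma-e^\sigma)}{F_\pm(\sigma)-F_\pm'(\sigma)}.\tag{12}$$
The logarithmic derivative of (12) with respect to $\sigma$ is at most $2-e+1/4<0$, so $f$ is convex. For $i\ge1$, the $i$th derivative of $X^{-1}$ at $X(u)$ is $O(|u|^{1-i})$. Hence all derivatives of $f$ tend to zero at $\alpha$, and $f$ is $C^\infty$.

*The construction.* Let $M_0=D$ and $M_{k+1}=M_k+D+\Delta_k$. The constant $D\ge2$, the numbers $\Delta_k\ge0$ and the initial functions $F_\pm$ are specified below. We start with $\alpha_0=0$.

Suppose that after $k$ evaluations the current triple has minimizer $\alpha_k$, and that $x_i=X(\pm e^{-\sigma_i})$ with $1\le\sigma_i\le M_k$ for each $i\le k$. The answers given so far determine $x_{k+1}$ and $\xi_k$. Put $\eta_k=e^{-M_{k+1}}$. Among the three values $\delta_k\in\{0,\pm6\eta_k\}$, choose one for which $\alpha_{k+1}=\alpha_k+\delta_k$ is at distance at least $3\eta_k$ from both $x_{k+1}$ and $\xi_k$. Each of the two points excludes at most one value.

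Let $E_k(\sigma)$ agree with $e^\sigma$ in value and first derivative at $\sigma_1,\dots,\sigma_k$. Replace the triple by
$$(\alpha_{k+1},\ F_+-\delta_kE_k,\ F_-+\delta_kE_k).$$
On both sides, $X$ changes by $\delta_k(1-e^{-\sigma}E_k(\sigma))$. This vanishes together with its derivative at each $\sigma_i$, so the earlier answers remain valid. Answer the query at $x_{k+1}$ using the new triple. If that triple is admissible, then $1.1e^{-\sigma_{k+1}}\ge|x_{k+1}-\alpha_{k+1}|\ge3\eta_k$, so $\sigma_{k+1}\le M_{k+1}$.

In both cases below, $\sum_k\delta_kE_k$ converges uniformly with each of its derivatives, and
$$\sum_k|\delta_k|\,\bigl(1+\|E_k\|_{C^2[1,\infty)}\bigr)\le C_0e^{-D},\tag{13}$$
where $C_0$ depends neither on $D$ nor on the method. For large $D$, all the triples and their limit are therefore admissible. The limit function gives the recorded answers. Since $\sum_{i>k}6\eta_i\le6\eta_k/(e^2-1)\le\eta_k$, its minimizer satisfies
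$$|\xi_k-\alpha|\ge e^{-M_{k+1}}.\tag{14}$$

*Case (i).* Choose a nondecreasing sequence $B_k\to\infty$ with $2\le B_k\le k+2$, and with $B_k\le A_k/2$ for large $k$. Let $\chi$ be smooth, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Take
$$\Delta_k=B_k\log(k+2),\qquad E_k(\sigma)=e^\sigma\chi(\sigma-M_k).$$
Then $|\delta_kE_k^{(i)}|\le C_i'e^{-D}(k+2)^{-B_k}$, which gives (13) and the required convergence. Also $M_{k+1}\le A_kk\log k$ for large $k$, so (14) is the desired bound.

As initial functions take
$$F_\pm=F_0=1+c_0\sum_{i\ge0}(2\sigma)^{-2^i},$$
with $c_0>0$ so small that $|F_0-1|$, $|F_0'|$ and $|F_0''|$ are at most $1/20$. Since $M_k=O(k^3)$, only indices $k\ge c\sigma^{1/3}$ contribute to $\sum_k\delta_kE_k$ at a large $\sigma$. For the limit triple, $F_--F_0$ and each of its derivatives therefore decay faster than every power of $1/\sigma$.

The series $\sum_iz^{2^i}$ satisfies no nontrivial algebraic differential equation over $\mathbb R(z)$ [17]. Hence any nonzero real polynomial in $\sigma,F_0,F_0',\dots$ is a nonzero function meromorphic at infinity, and so is asymptotic to a nonzero multiple of a power of $\sigma$. Replacing $F_0$ by $F_-$ does not change this leading term. Thus $\sigma,F_-,F_-',\dots$ generate a Hardy field.

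An extension of this field contains $s=\sigma-\log F_-(\sigma)$ and the expression (12) with the lower sign. By (7), $g(s)$ lies in a Hardy field. Since $|s-\sigma|\le1$, (12) also gives $g(s)\ge1/\exp_3(s)$ for large $s$. So $f$ is of Hardy type.

*Case (ii).* Start with $F_\pm=1$. Take $E_k(\sigma)=p_k(1/\sigma)$, where $p_0=0$ and $p_k$ is the Hermite interpolant of $e^{1/v}$ with double nodes at the distinct points among $1/\sigma_1,\dots,1/\sigma_k$.

Write $M=M_k$. Within complex distance $1/(2M^2)$ of $[1/M,1]$ we have $|e^{1/v}|\le e^{M+1}$. By Cauchy's estimate, divided differences of order $i$ on $[1/M,1]$ are at most $e^{M+1}(2M^2)^i$ in modulus. Since $p_k$ has degree less than $2k$, Newton's formula gives
$$|p_k(v)|\le e^{M+1}(6M^2)^{2k}\qquad(|v|\le2).$$
Take $\Delta_k=k+2k\log(6M_k^2)$. Then $|\delta_kp_k|\le6e^{1-D-k}$ on this disc, and Cauchy's estimate gives (13) and the required convergence. The limits $F_\pm$ are holomorphic functions of $v=1/\sigma$ on $|v|<2$, so $f$ is definable in $\mathbb R_{\rm an,exp}$. Finally,
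$$M_k\le(k+1)D+k^2+2k^2\log(6M_k^2),$$
which implies $M_k=O(k^2\log k)$. Now (14) completes the proof. $\square$

In particular, no deterministic method has a convergence order greater than one throughout either class. The quadratic conclusion of Hager's theorem therefore cannot be kept in cases (c) and (d).

## APPENDIX

### Holomorphic Approximation of a Log-Exp-Analytic Germ

We use two results of Kaiser and Speissegger [13]. Related decompositions and continuations appear in Wilkie [18].

**(K$_1$)** Every log-exp-analytic germ can be written
$$h=(c+h_0+\dots+h_p)\circ\log_m,$$
where $c$ is a constant and the $h_j$ are log-exp-analytic. Each nonzero $h_j$ is, in the terminology of [13], pure of exponential height $j$. In particular, for some $\nu\ge1$ and all large $x$,
$$\exp_j(x^{1/\nu})\le\max\{|h_j(x)|,\,1/|h_j(x)|\}\le\exp_j(x^\nu).\tag{A.1}$$
The germ $\bigl(c+\sum_{j\le m}h_j\bigr)\circ\log_m$ has exponential height at most zero. See Section 2 of [13], in particular Lemma 2.6 and properties (E1)–(E3).

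**(K$_2$)** A log-exp-analytic germ of exponential height at most zero extends holomorphically to a half-plane $\operatorname{Re}z>a$, on which either it or its reciprocal is bounded. This is Corollary 1.6(1) of [13].

**Lemma 8**

Let $h$ be a log-exp-analytic germ that tends to zero. There is a log-exp-analytic germ $H$, with a bounded holomorphic extension to a half-plane $\operatorname{Re}z>a$, such that for every $q>0$,
$$|h(x)-H(x)|\le\exp\bigl(-(\log x)^q\bigr)\quad\text{for large }x.$$

*Proof.* Decompose $h$ by (K$_1$), and put $H=\bigl(c+\sum_{j\le m}h_j\bigr)\circ\log_m$. If some $h_j$ were unbounded, then by (A.1) the unbounded term of largest index would dominate the sum, and $h$ would be unbounded. Hence every $h_j$ is bounded, and (A.1) gives $|h_j(x)|\le1/\exp_j(x^{1/\nu})$. Therefore
$$|h(x)-H(x)|\le p\,\exp\Bigl(-\exp_m\bigl((\log_mx)^{1/\nu}\bigr)\Bigr)\quad\text{for large }x.$$
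The quantity $\exp_m((\log_mx)^{1/\nu})$ eventually exceeds every power of $\log x$. This is clear for $m=0$. For $m\ge1$ it follows from $\log_m((\log x)^q)=O(\log_{m+1}x)$. This proves the estimate.

In particular, $H$ tends to zero on the real axis, so its reciprocal cannot be bounded. By (K$_2$), its extension is bounded. $\square$
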